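# A SHARP PENALTY CRITERION FOR THE MARATOS EFFECT UNDER ARMIJO BACKTRACKING

Claude

*Autonomous unpublished manuscript*

We determine when sequential quadratic programming, with ordinary Armijo backtracking on an exact penalty function and no correction of the step, is certain to have a superlinear rate. We consider runs that converge to a solution satisfying linear independence and second order sufficiency, with directions tending to zero and bounded matrices obeying a condition of Dennis–Moré type. The norm in the penalty is arbitrary, but absolute if there are inequalities. If the Lagrange multiplier is central, in an explicit sense, in the sign-restricted dual ball of the penalty, then every such run is multistep superlinear. If the multiplier is below the classical exactness bound but is not central, then even Newton's version of the method converges only linearly on some problem with that multiplier. For equality constraints, centrality is a second lower bound on the penalty parameter in terms of the dual norm of the multiplier.

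*Key words:* Nonlinear Programming, Exact Penalty Functions, Dual Norms, Sequential Quadratic Programming, Maratos Effect, Superlinear Convergence.

## 1. Introduction

The subject of this paper is the solution of the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)\le 0,\ h(x)=0, \tag{1.1}$$

with $f:\mathbf R^n\to\mathbf R$, $g:\mathbf R^n\to\mathbf R^m$ and $h:\mathbf R^n\to\mathbf R^k$, by descent on the penalty function

$$P(x):=f(x)+\alpha\|g(x)_+,h(x)\|. \tag{1.2}$$

The parameter $\alpha>0$ is fixed. If $m=0$ the norm is arbitrary. If $m>0$ we take it to be absolute, that is, to depend only on the moduli of the components. Han and Mangasarian [10, Theorem 4.6] proved that a point satisfying the second order sufficient condition with multiplier $\bar\lambda=(\bar u,\bar v)$ is a strict local minimum of $P$ whenever

$$\alpha>\|\bar\lambda\|', \tag{1.3}$$

where $\|\cdot\|'$ is the dual norm. Their reason for admitting general norms was the design of quasi-Newton algorithms. We ask which norms and parameters preserve the superlinear convergence of those algorithms.

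The algorithm is that of Han [9], in its usual backtracking form [4]. Given $x_j$ and a symmetric matrix $B_j$, one finds a Karush–Kuhn–Tucker pair $(d_j,\lambda_j)$ of

$$\begin{aligned}&\text{minimize}&&\nabla f(x_j)d+\tfrac12 dB_jd,\\&\text{subject to}&&g(x_j)+\nabla g(x_j)d\le0,\quad h(x_j)+\nabla h(x_j)d=0.\end{aligned}\tag{1.4}$$

One then sets $x_{j+1}=x_j+s_jd_j$, where $s_j$ is the first number $t$ in $1,\beta,\beta^2,\dots$ that passes the test

$$P(x_j+td_j)\le P(x_j)-\sigma t\Delta_j,\qquad \Delta_j:=\alpha\|g(x_j)_+,h(x_j)\|-\nabla f(x_j)d_j. \tag{1.5}$$

Here $0<\beta<1$ and $0<\sigma<\frac12$. We call iteration $j$ *short* if $s_j<1$. In *Newton's version*, $B_j$ is the Hessian of the Lagrangian at $(x_j,\lambda_{j-1})$.

Maratos [12] discovered that short iterations can occur arbitrarily near a solution. The established remedies alter the method. They correct the step [8, 13], allow $P$ to increase [7, 14], replace the merit function [16] or modify the test [2]. The same difficulty affects trust region [17] and funnel [11] methods. For an unaltered line search, Byrd and Nocedal [6] proved R-linear convergence of a reduced Hessian method, and obtained a superlinear rate after adding a remedy. We know of no published criterion for a superlinear rate of (1.4)–(1.5) itself that allows arbitrary constraint curvature.

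Our criterion is the following. Let $I$ index the inequalities active at the solution, and put

$$Y:=\{(u,v)\mid u\ge0,\ u_i=0\text{ for }i\notin I,\ \|u,v\|'\le\alpha\},\qquad \theta:=\frac{1-\beta}{(1-\sigma)\beta}. \tag{1.6}$$

Condition (1.3) places $\bar\lambda$ in $Y$. The rate is governed by whether $Y$ also contains its own reflection through $\bar\lambda$, scaled by $\theta$. For equality constraints this means

$$\big((2-\sigma)\beta-1\big)\,\alpha\ \ge\ (1-\sigma\beta)\,\|\bar\lambda\|'. \tag{1.7}$$

With $\beta=\frac45$ and $\sigma=\frac14$, for instance, it is enough to double the bound (1.3). With the customary $\beta=\frac12$ the criterion fails for every norm and every $\alpha$. With active inequalities it also fails when $\alpha$ is too large.

Section 2 gives equivalent forms of the criterion. Section 3 states our assumptions, which are the usual ones of a rate analysis, and analyzes short iterations. Its main point, Lemma 3.5, is that under the criterion the rejections themselves drive the iterates out of the region where rejection is possible. The principal results are in Section 4. Theorem 4.1 bounds the number of consecutive short iterations near the solution and deduces a multistep superlinear rate. Theorem 4.4 shows that the criterion is necessary, and Theorem 4.6 that the bound is optimal up to a logarithm. Theorem 4.7 treats the BFGS update.

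Convergence of the iterates is assumed throughout. Necessity refers to the class of all problems with a given multiplier, since a particular problem may behave well without the criterion.

We write $xy$ for the inner product and $|\cdot|$ for the Euclidean norm and its operator norm. The notation $a\asymp b$ means that $a$ lies between two fixed positive multiples of $b$. We put $\gamma:=\frac12-\sigma$.

## 2. Equivalent forms of the centrality condition

Let $c:=(g_I,h)$ have $p$ components, and assume $p\ge1$. Multipliers that vanish on the inactive constraints are regarded as vectors in $\mathbf R^p$. Then $Y$ is a compact convex subset of $\mathbf R^p$ with nonempty interior. Whenever $g_i(x)\le0$ for $i\notin I$,

$$\alpha\|g(x)_+,h(x)\|=\max_{\lambda\in Y}\lambda c(x). \tag{2.1}$$

Indeed, the generalized Cauchy inequality bounds the right side by the left. For the converse, take $(u,v)$ of dual norm at most $\alpha$ whose product with $(g(x)_+,h(x))$ equals the left side. Replace $u_i$ by $|u_i|$ if $g_i(x)>0$ and by $0$ otherwise. The dual of an absolute norm is absolute and monotone, so the new vector lies in $Y$.

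**Definition 2.1.** A vector $\bar\lambda\in\mathbf R^p$ is *central* if

$$\bar\lambda+\theta(\bar\lambda-\lambda)\in Y\quad\text{for all }\lambda\in Y. \tag{2.2}$$

The largest $\theta$ for which (2.2) holds is Minkowski's measure of the symmetry of $Y$ about $\bar\lambda$; see [1]. We shall work with the sublinear function

$$N(y):=\max_{\lambda\in Y}(\lambda-\bar\lambda)y.$$

**Theorem 2.2** (Centrality equivalence). *The vector $\bar\lambda$ is central if and only if*

$$\theta N(-y)\le N(y)\quad\text{for all }y\in\mathbf R^p. \tag{2.3}$$

*In that case (1.3) holds, $\bar u_i>0$ for $i\in I$, $N(y)\asymp|y|$, $\theta\le1$ and $\beta>\frac12$.*

**Proof.** Condition (2.2) is the inclusion $-\theta(Y-\bar\lambda)\subset Y-\bar\lambda$, and (2.3) is the corresponding inequality between support functions. Take $\lambda$ interior to $Y$ in (2.2). Then $\bar\lambda$ is a proper convex combination of $\lambda$ and a point of $Y$, so it is interior to $Y$. This gives the first three consequences. Two applications of (2.3) give $\theta\le1$, whence $1-\beta<\beta$. ∎

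**Theorem 2.3** (Explicit forms of centrality).

(a) *If $I$ is empty, centrality is equivalent to $(1-\theta)\alpha\ge(1+\theta)\|\bar\lambda\|'$, that is, to (1.7).*

(b) *If $k=0$ and the norm is the $r$-norm, $1\le r\le\infty$, centrality is equivalent to*

$$(1+\theta)\|\bar u\|'\ \le\ \alpha\ \le\ (1+1/\theta)\min_{i\in I}\bar u_i. \tag{2.4}$$

(c) *For the weighted one norm penalty $\sum_i\alpha_ig_i(x)_++\sum_l\hat\alpha_l|h_l(x)|$, centrality is equivalent to*

$$(1+\theta)\bar u_i\le\alpha_i\le(1+1/\theta)\bar u_i\quad(i\in I),\qquad (1-\theta)\hat\alpha_l\ge(1+\theta)|\bar v_l|\quad(1\le l\le k).$$

**Proof.** In (a), $Y$ is a ball, and the maximum of $\|(1+\theta)\bar\lambda-\theta\lambda\|'$ over it is $(1+\theta)\|\bar\lambda\|'+\theta\alpha$. In (b), the vectors $(1+\theta)\bar u-\theta u$, $u\in Y$, are all nonnegative exactly when the right inequality of (2.4) holds. Their dual norm is then largest at $u=0$. In (c), $Y$ is a product of intervals, and (a) or (b) applies to each factor. ∎

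**Remark 2.4.** The choice of norm does not affect whether a local solution minimizes the penalty function for all large $\alpha$ [10, Theorem 4.2]. It does affect centrality. However the constraints are scaled, (2.4) allows at most $1/\theta$ active inequalities with the infinity norm, and at most $1/\theta^2$ with the two norm. The weighted one norm has no such limit. For $\beta=\frac45$ and $\sigma=\frac14$ it requires only $\frac43\bar u_i\le\alpha_i\le4\bar u_i$ and $\hat\alpha_l\ge2|\bar v_l|$. On the other hand, any given interior point of $Y$ is central once $\beta$ is close enough to $1$.

## 3. Short iterations near a solution

Let $L(x,\lambda)=f(x)+\lambda c(x)$. At a Karush–Kuhn–Tucker pair $(\bar x,\bar\lambda)$ write

$$H:=\nabla^2_{xx}L(\bar x,\bar\lambda),\qquad J:=\nabla c(\bar x),\qquad q(e):=\tfrac12\big(e\nabla^2c_l(\bar x)e\big)_{l=1}^p.$$

Let $T$ be the null space of $J$, and $Z$ the orthogonal projector onto $T$.

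**Definition 3.1.** A Karush–Kuhn–Tucker point $\bar x$ of (1.1) is a *regular solution* if $f,g,h$ are twice continuously differentiable near $\bar x$, the rows of $J$ are linearly independent, and $eHe>0$ for all $e\ne0$ with $\nabla f(\bar x)e\le0$, $\nabla g_I(\bar x)e\le0$ and $\nabla h(\bar x)e=0$.

The last requirement is the second order sufficient condition in the form of [10, Theorem 3.2]. It makes $H$ positive definite on $T$.

**Definition 3.2.** An infinite run of (1.4)–(1.5) is *admissible* for $\bar x$ if $x_j\ne\bar x$, $x_j\to\bar x$, $d_j\to0$, the matrices $B_j$ are bounded, and

$$Z(B_j-H)d_j=O(|d_j-Zd_j|)+o(|d_j|). \tag{3.1}$$

For bounded matrices, (3.1) follows from Powell's condition $Z(B_j-H)Zd_j=o(|d_j|)$ [15]. It also follows from the condition of Boggs, Tolle and Wang [3],

$$Z(B_j-H)d_j=o(|d_j|), \tag{3.2}$$

and hence from $B_j\to H$.

In the next two lemmas $\bar x$ is a regular solution, $\bar\lambda$ is central and the run is admissible. We write $e_j=x_j-\bar x$, $c_j=c(x_j)$ and $\ell(x)=L(x,\bar\lambda)-f(\bar x)$. Estimates of this kind are familiar [4, 6, 15], and we prove them in the form we need.

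**Lemma 3.3.** *For large $j$,*

$$c_j+\nabla c(x_j)d_j=0, \tag{3.3}$$

$$d_j=O(|e_j|),\qquad e_j+d_j=O(|c_j|)+o(|e_j|). \tag{3.4}$$

**Proof.** Since $d_j\to0$, the linearizations of the inactive constraints are eventually slack. Stationarity in (1.4) then reads

$$\nabla\ell(x_j)+B_jd_j+(\lambda_j-\bar\lambda)\nabla c(x_j)=0. \tag{3.5}$$

Put $n_j=|e_j|+|d_j|$. By linear independence, $\lambda_j-\bar\lambda=O(n_j)$. The components of $\lambda_j$ in $I$ are therefore eventually positive, which gives (3.3).

We have $\nabla\ell(x_j)=He_j+o(|e_j|)$ and $\nabla c(x_j)Z=O(|e_j|)$. Projecting (3.5) and expanding (3.3) gives

$$Z(He_j+B_jd_j)=o(|e_j|),\qquad J(e_j+d_j)=O(|e_j|n_j). \tag{3.6}$$

So far (3.1) has not been used. By (3.3), $d_j-Zd_j=O(|Jd_j|)=O(|c_j|)+o(n_j)$. Hence (3.1) and (3.6) give $ZH(e_j+d_j)=O(|c_j|)+o(n_j)$. The linear map $e\mapsto(ZHe,Je)$ is injective, so $e_j+d_j=O(|c_j|)+o(n_j)$. Since $c_j=O(|e_j|)$, (3.4) follows. ∎

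**Lemma 3.4.** *There are positive constants $t_*$ and $C$ with the following property for large $j$. If some $t\in(0,1]$ fails the test (1.5), then $t\ge t_*$ and $|c_j|\le C|e_j|^2$.*

**Proof.** By (2.1) and (3.3), for $x$ near $\bar x$ and large $j$,

$$P(x)-f(\bar x)=\ell(x)+N(c(x)),\qquad \Delta_j=N(c_j)-\nabla\ell(x_j)d_j. \tag{3.7}$$

Put $D_j=|e_j|^2+|c_j|$. Since $e_j-Ze_j=O(|Je_j|)=O(D_j)$, there is $\mu>0$ with $e_jHe_j\ge\mu|e_j|^2-o(D_j)$. As $N(c_j)\asymp|c_j|$, it follows that

$$P(x_j)-f(\bar x)\asymp D_j,\qquad e_jHe_j+N(c_j)\asymp D_j. \tag{3.8}$$

By (3.4) and (3.7), $\Delta_j=e_jHe_j+N(c_j)+o(D_j)$, so $\Delta_j\asymp D_j$.

Taylor's theorem and (3.3) give, uniformly for $0\le t\le1$,

$$c(x_j+td_j)=(1-t)c_j+t^2q(d_j)+o(t^2|d_j|^2). \tag{3.9}$$

Consequently, for some constant $C_1$,

$$P(x_j+td_j)\le P(x_j)-t\Delta_j+C_1t^2|d_j|^2. \tag{3.10}$$

If $t$ fails the test, then $(1-\sigma)\Delta_j<C_1t|d_j|^2$. Thus $D_j=O(t|e_j|^2)$, which gives both assertions. ∎

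During a block of short iterations the error therefore keeps nearly the same tangential direction $e$, and the constraint values are of the order of its square. After rescaling, the block obeys the recurrence of the next lemma. There $\kappa$ stands for $q(e)$, $r_i$ for the scaled constraint value, and $t_i$ for the last rejected trial step.

**Lemma 3.5.** *Let $\bar\lambda$ be central. Let $\kappa,r_0,\dots,r_R\in\mathbf R^p$ and $t_0,\dots,t_R\in(0,1]$, and put $s_i=\beta t_i$. Suppose that*

$$N\big((1-t_i)r_i+t_i^2\kappa\big)\ge(1-\sigma t_i)N(r_i)+\gamma t_i\qquad(0\le i\le R), \tag{3.11}$$

$$(1-s_i)^2r_{i+1}=(1-s_i)r_i+s_i^2\kappa\qquad(0\le i<R). \tag{3.12}$$

*Then $K:=N(\kappa)\ge\gamma$, and with $\delta:=\gamma/K$,*

$$R+1\le\frac{7\Lambda}{\delta},\qquad\text{where }\ \Lambda:=\log\frac{8}{(1-\beta)\delta^2}.$$

**Proof.** The left side of (3.11) is at most $(1-t_i)N(r_i)+t_i^2K$. Hence $t_iK\ge(1-\sigma)N(r_i)+\gamma$. Since $\beta>\frac12$ and $\sigma<\frac12$, this gives

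$$K\ge\gamma,\qquad t_i\ge\delta,\qquad s_i\ge\delta/2,\qquad N(r_i)\le2K. \tag{3.13}$$

We first show that, well before the end of the block, $r_i$ is close to a negative multiple of $\kappa$. Put $a_i=s_i/(1-s_i)$, $\rho_R=0$ and $w_R=r_R$, and define backwards

$$\rho_i=(1-s_i)\rho_{i+1}+s_ia_i,\qquad w_i=(1-s_i)w_{i+1}. \tag{3.14}$$

By (3.12), $r_i=w_i-\rho_i\kappa$ for all $i$. Moreover

$$\rho_i\ge s_i^2\ge\delta^2/4\qquad(i<R). \tag{3.15}$$

Call an index $i\ge0$ *early* if $i\le R-2\Lambda/\delta$. For such $i$, (2.3), (3.13) and $1-\beta\le\theta\le1$ give

$$N(\pm w_i)\le\frac{2K}{\theta}\exp\Big(-\frac{(R-i)\delta}{2}\Big)\le\frac{K\delta^2}{4}\le\frac{\gamma t_i}{4}. \tag{3.16}$$

We next show that $\rho_i$ decreases geometrically over the early indices. Fix an early $i$, omit the subscript, and put $b=t^2-(1-t)\rho$. Then $(1-t)r+t^2\kappa=b\kappa+(1-t)w$ and $N(r)\ge\rho N(-\kappa)-N(-w)$. From (3.11) and (3.16),

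$$N(b\kappa)\ge(1-\sigma t)\rho N(-\kappa)+\gamma t/2. \tag{3.17}$$

If $b\le0$, the left side is at most $(1-t)\rho N(-\kappa)$, which contradicts (3.17). So $b>0$ and $N(b\kappa)=bK$. By (2.3) and the definition of $\theta$,

$$(1-\sigma t)N(-\kappa)\ge(1-\sigma)\theta K=(1/\beta-1)K.$$

Dividing (3.17) by $K$ therefore gives $\rho(1/\beta-t)\le t(t-\delta/2)$. Since $a=\beta t/(1-\beta t)$, this is

$$\rho\le(t-\delta/2)\,a.$$

In particular $\rho\le a\le1/(1-\beta)$ and $a-\rho\ge(1-t+\delta/2)\rho$. Now (3.14) and $a\ge t/2$ give

$$\rho_{i+1}=\rho-a(a-\rho)\le\Big(1-\frac t2\big(1-t+\tfrac\delta2\big)\Big)\rho\le\Big(1-\frac\delta4\Big)\rho. \tag{3.18}$$

The last step holds because the concave function $t(1-t+\delta/2)$ is at least $\delta/2$ at both ends of $[\delta,1]$.

Note that $\Lambda/\delta>1$. If there is no early index, then $R<2\Lambda/\delta$ and we are done. Otherwise let $i$ be the first index that is not early, so that $R-2\Lambda/\delta<i<R$. By (3.15) and (3.18),

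$$\delta^2/4\le\rho_i\le\exp(-i\delta/4)/(1-\beta).$$

Thus $i\le4\Lambda/\delta$ and $R<6\Lambda/\delta$, which proves the lemma. ∎

## 4. Superlinear convergence

At a regular solution define

$$\chi:=\max\Big\{1,\ \max_{e\in T,\ eHe=1}\frac{N(q(e))}{\gamma}\Big\},\qquad M:=\Big\lfloor7\chi\log\frac{8\chi^2}{1-\beta}\Big\rfloor, \tag{4.1}$$

with $\chi=1$ if $T=\{0\}$. The number $\chi$ compares the penalized curvature of the constraints with the curvature of the Lagrangian. For a fixed problem it grows at most linearly in $\alpha$.

**Theorem 4.1** (Centrality implies superlinear convergence). *Let $\bar x$ be a regular solution of (1.1) whose multiplier is central. In every admissible run, from some index on, any $M+1$ consecutive iterations include a unit step. Moreover*

$$\lim_{j\to\infty}\frac{|x_{j+M+2}-\bar x|}{|x_j-\bar x|}=0. \tag{4.2}$$

*In particular the run is R-superlinear, that is, $|x_j-\bar x|^{1/j}\to0$.*

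**Proof.** Suppose that for infinitely many $j$ the iterations $j,\dots,j+M$ are all short. We take limits along these $j$. For $0\le i\le M$, the trial step $s_{j+i}/\beta$ failed the test. By Lemma 3.4 it takes only finitely many values, so on a subsequence it is a constant $t_i$. By Lemmas 3.3 and 3.4,

$$c_{j+i}=O(|e_{j+i}|^2),\qquad d_{j+i}=-e_{j+i}+o(|e_{j+i}|). \tag{4.3}$$

In particular $Je_j=O(|e_j|^2)$, so every accumulation point of $e_j/|e_j|$ lies in $T$. On a further subsequence there are numbers $\epsilon_j\asymp|e_j|$ such that $e_j/\epsilon_j\to e$, with $e\in T$ and $eHe=1$.

Put $\epsilon_{j,i}=\epsilon_j\prod_{l<i}(1-\beta t_l)$. By (4.3) and induction on $i$, after passing to a subsequence once more,

$$e_{j+i}/\epsilon_{j,i}\to e,\qquad d_{j+i}/\epsilon_{j,i}\to-e,\qquad c_{j+i}/\epsilon_{j,i}^2\to r_i$$

for some vectors $r_0,\dots,r_M$. Let $\kappa=q(e)$. By (3.7) and (3.9), for each $t\in[0,1]$,

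$$\frac{c(x_{j+i}+td_{j+i})}{\epsilon_{j,i}^2}\to(1-t)r_i+t^2\kappa,\qquad \frac{\ell(x_{j+i}+td_{j+i})}{\epsilon_{j,i}^2}\to\frac{(1-t)^2}{2},\qquad \frac{\Delta_{j+i}}{\epsilon_{j,i}^2}\to1+N(r_i).$$

The first limit, with $t=\beta t_i$, gives (3.12). The failure of $t_i$ in (1.5) gives

$$\tfrac12(1-t_i)^2+N\big((1-t_i)r_i+t_i^2\kappa\big)\ge\tfrac12+N(r_i)-\sigma t_i\big(1+N(r_i)\big).$$

This implies (3.11), because $1-t_i/2-\sigma\ge\gamma$. Lemma 3.5 now applies with $R=M$ and $1\le1/\delta\le\chi$. It yields $M+1\le7\chi\log(8\chi^2/(1-\beta))$, contrary to (4.1). This proves the first assertion.

For all large $j$ we have

$$e_{j+1}=O(|e_j|),\qquad c_{j+1}=O(|e_j|^2). \tag{4.4}$$

The first estimate follows from (3.4). The second follows from (3.9), since either $s_j=1$ or Lemma 3.4 gives $c_j=O(|e_j|^2)$.

Given a large $j$, choose $i$ with $j+1\le i\le j+M+1$ and $s_i=1$. By (3.4) and (4.4),

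$$e_{i+1}=e_i+d_i=O(|e_{i-1}|^2)+o(|e_i|)=o(|e_{i-1}|).$$

Also $e_{i-1}=O(|e_j|)$ and $e_{j+M+2}=O(|e_{i+1}|)$, by (4.4). This proves (4.2). The last assertion follows by applying (4.2) on each residue class modulo $M+2$. ∎

**Corollary 4.2** (Multistep quadratic convergence). *Under the assumptions of Theorem 4.1, let the second derivatives be Lipschitz continuous near $\bar x$ and let the run be one of Newton's version. Then $|x_{j+M+2}-\bar x|=O(|x_j-\bar x|^2)$.*

**Proof.** Since $\lambda_{j-1}-\bar\lambda=O(|e_{j-1}|)$, we have $B_j-H=O(|e_{j-1}|)$. Both right sides in (3.6) are now $O(|e_j|^2)$. Hence $e_j+d_j=O(|e_{j-1}|^2)$, and the last paragraph of the preceding proof applies. ∎

**Corollary 4.3** (Eventual unit steps). *Under the assumptions of Theorem 4.1, let (3.2) hold and let $q(d)\ne0$ for all nonzero $d\in\mathbf R^n$. Then $s_j=1$ for all large $j$, and $|x_{j+1}-\bar x|=o(|x_j-\bar x|)$.*

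**Proof.** With (3.2) in place of (3.1), the proof of Lemma 3.3 gives $e_j+d_j=o(|e_j|)$. If $j$ is large and $s_j=1$, then $|c_{j+1}|\asymp|e_j|^2$ by (3.9), whereas $|e_{j+1}|^2=o(|e_j|^2)$. By Lemma 3.4, $s_{j+1}=1$. Theorem 4.1 supplies arbitrarily late unit steps from which to start this induction. ∎

The condition on $q$ holds whenever some linear combination of the active constraint Hessians is definite. It therefore holds in the standard illustration of the Maratos effect, where the constraint is a circle.

We turn to the converse.

**Theorem 4.4** (Necessity of centrality). *Fix the norm, $\alpha$, $\beta$, $\sigma$ and $I$. Let $\bar\lambda=(\bar u,\bar v)\in\mathbf R^p$ satisfy $\bar u\ge0$ and (1.3), and suppose that it is not central.*

(a) *There is a problem with polynomial data of degree at most three that has the regular solution $\bar x=0$, with active set $I$ and multiplier $\bar\lambda$, and has the following property. From suitable points arbitrarily near $0$, Newton's version with initial multiplier $\bar\lambda$ generates an admissible run with $s_j=\beta$ for all $j$ and*

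$$|x_{j+1}|/|x_j|\to1-\beta. \tag{4.5}$$

(b) *There is an infinitely differentiable problem with such a solution for which Newton's version generates an admissible run satisfying (4.5) from every $x_0$ with $|x_0|>2$ and every initial multiplier.*

**Proof.** We take $g_i\equiv-1$ for $i\notin I$, so that (2.1) holds everywhere. Since $\bar\lambda\in Y$, we have $N\ge0$.

(a) Suppose first that $\bar u_i>0$ for all $i\in I$. By Theorem 2.2 there is $\kappa$ with $\theta N(\kappa)>N(-\kappa)$. Multiplying it by a large constant, we may assume

$$N(\kappa)>\gamma+N(-\kappa)/\theta. \tag{4.6}$$

For $x=(\xi,z)\in\mathbf R\times\mathbf R^p$ let

$$c(x)=z+\xi^2\kappa,\qquad f(x)=\tfrac12\xi^2-\bar\lambda c(x). \tag{4.7}$$

Then $L(x,\bar\lambda)=\frac12\xi^2$, and the origin is a regular solution. Write $d_\xi$ for the first component of $d$, and put $y=c(x)+\nabla c(x)d$. With $B=H$, the objective of (1.4) is $\xi d_\xi+\frac12d_\xi^2-\bar\lambda y$ plus a constant. Its only Karush–Kuhn–Tucker point is $d_\xi=-\xi$, $y=0$, and the multiplier is again $\bar\lambda$. Thus

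$$c(x+td)=(1-t)c(x)+t^2\xi^2\kappa.$$

Let $\rho=\beta/(1-\beta)$, so that $(1-\sigma)\rho=1/\theta$. At a point with $\xi\ne0$ on the parabola $c(x)=-\rho\xi^2\kappa$,

$$P(x)=\big(\tfrac12+\rho N(-\kappa)\big)\xi^2,\qquad \Delta=\big(1+\rho N(-\kappa)\big)\xi^2,\qquad P(x+d)=N(\kappa)\xi^2.$$

By (4.6) the unit step fails. The step $\beta$ replaces $\xi$ by $(1-\beta)\xi$ and gives

$$c(x+\beta d)=-\beta(1-\beta)\xi^2\kappa=-\rho\,(1-\beta)^2\xi^2\kappa.$$

The new point is thus on the same parabola. The decrease in $P$ is $(1-(1-\beta)^2)P(x)\ge\beta P(x)\ge\beta\Delta/2$, so this step is accepted. By induction $\xi_j=(1-\beta)^j\xi_0$ and $z_j=O(\xi_j^2)$, which proves (4.5).

Suppose next that an active inequality, say $c_1$, has multiplier zero. Let $\omega$ be the penalty norm of the corresponding coordinate vector, and put $b=1/(\alpha\omega)$. For $x=(\xi,z_2,\dots,z_p)$ let

$$c_1=\xi+2b\xi^2,\qquad c_l=z_l\ \ (l\ge2),\qquad f=\tfrac12\xi^2+\tfrac b3\xi^3+\sum_{l\ge2}\big(\tfrac12z_l^2-\bar\lambda_lz_l\big).$$

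The origin is a regular solution and $H$ is the identity. Take $z=0$, $\xi<0$ small, and the multiplier estimate $\bar\lambda$. Problem (1.4) is then strictly convex and separable. Its solution leaves $z=0$ and moves $\xi$ to the unconstrained Newton point $b\xi^2/(1+2b\xi)$, because the linearization of $c_1$ there is $-b\xi^2+O(|\xi|^3)<0$. The multiplier is again $\bar\lambda$. Up to terms $O(|\xi|^3)$,

$$P(x)=\tfrac12\xi^2,\qquad\Delta=\xi^2,\qquad P(x+d)=\xi^2,\qquad P(x+\beta d)=\tfrac12(1-\beta)^2\xi^2.$$

So the unit step fails, while the step $\beta$ passes since $1-\beta/2>\sigma$. The new first coordinate $(1-\beta)\xi+O(\xi^2)$ is negative and smaller in modulus, and induction gives (4.5). In both cases $d_j\to0$ and $B_j\to H$, so the run is admissible.

(b) Choose a starting point $x^*$ in (a) so small that the run and its trial points lie in the open unit ball. Let

$$\hat c(x)=J(x-x^*),\qquad \hat f(x)=P(x^*)+\tfrac12|x-x^*|^2-\bar\lambda\hat c(x).$$

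With a smooth cutoff, form a problem that agrees with that of (a) for $|x|\le1$ and with $(\hat f,\hat c)$ for $|x|\ge2$. If $|x_0|>2$, then $B_0$ is the identity whatever the initial multiplier, and (1.4) gives $x_0+d_0=x^*$ and $\lambda_0=\bar\lambda$. Furthermore

$$P(x_0)-P(x^*)=\tfrac12|d_0|^2+N(\hat c(x_0)),\qquad \Delta_0=|d_0|^2+N(\hat c(x_0)).$$

The unit step is therefore accepted, and the run continues as in (a). ∎

The bad starting points in (b) are all carried onto one exceptional trajectory. We do not claim that slow convergence is typical. The two theorems combine as follows.

**Corollary 4.5** (Characterization). *Fix the norm, $\alpha$, $\beta$, $\sigma$, $I$, and $\bar\lambda\in\mathbf R^p$ satisfying $\bar u\ge0$ and (1.3). Consider all problems having a regular solution with active set $I$ and multiplier $\bar\lambda$. The following are equivalent.*

(i) *$\bar\lambda$ is central.*

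(ii) *For every such problem, every admissible run is R-superlinear.*

(iii) *For every such infinitely differentiable problem, the starting points from which Newton's version, with initial multiplier $\bar\lambda$, can generate an admissible run that is not R-superlinear form a set of measure zero.*

We show next that the multistep form of Theorem 4.1 cannot be avoided. For fixed $\beta$ and $\sigma$, the bound $M$ has the right order in $\chi$ apart from the logarithm.

**Theorem 4.6** (Sharpness of the bound). *Let $\bar\lambda$ be central and $K\ge2$. There is a problem with a regular solution having multiplier $\bar\lambda$ and $\chi=K/\gamma$, and an admissible run that contains infinitely many blocks of more than $(K-2)/6$ consecutive short iterations.*

**Proof.** Take problem (4.7) with $N(\kappa)=K$, and start at a point with $c(x)=0$ and $0<\xi\le\sigma/2$. We use directions satisfying (3.3), which are determined by $d_\xi$. A direction of the first kind has $d_\xi=-\nu\xi$, where $\nu=1-\xi$, so that $\nu^2\ge1-\sigma$. A direction of the second kind has $d_\xi=0$. We use the second kind exactly once after each unit step of the first kind.

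Since $c(x+td)=(1-t)c(x)+t^2d_\xi^2\kappa$, we always have $c(x)=\eta\xi^2\kappa$ with $\eta\ge0$. Hence

$$P(x+td)=P(x)-t\Delta+(K+\tfrac12)t^2d_\xi^2.$$

A direction of the second kind is thus accepted with unit step, and it restores $\eta=0$. For the first kind, $t$ passes the test exactly when

$$t\le\frac{(1-\sigma)(\nu+K\eta)}{\nu^2(K+\frac12)}. \tag{4.8}$$

The right side is at least $(1-\sigma)/(K+\frac12)$. The steps are therefore bounded away from zero, and $\xi$, $c(x)$ and $d$ tend to zero, with $\xi$ always positive.

These directions arise from (1.4), with multiplier $\bar\lambda$, if $B=H+E$ and $Ed=-(\xi+d_\xi,0)$. A scaled reflection provides such a symmetric $E$ with $|E|=|\xi+d_\xi|/|d|$. For the first kind, $|E|\le\xi/\nu\to0$. For the second kind, $Zd=0$ and $|d|=|c(x)|\ge(1-\sigma)\xi|\kappa|$, so $E$ is bounded. The run is therefore admissible. By Theorem 4.1 it returns to $\eta=0$ infinitely often.

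Put $\zeta=\eta+1/K$. By (4.8), a step $s$ of the first kind satisfies $s\le\zeta$. If $\zeta\le\frac12$ the iteration is short, and the next value of $\eta$ is at most $\eta/(1-s)+s^2/(1-s)^2$. The next value of $\zeta$ is then at most $\zeta+6\zeta^2$, so $1/\zeta$ falls by at most $6$. At $\eta=0$ we have $1/\zeta=K$. Counting from there, iteration $i$ is short whenever $K-6i\ge2$. ∎

We conclude by verifying admissibility for a quasi-Newton method, under the assumption on the matrices made in [9]. The route through R-linear convergence follows [5, 6]. We use the following result [5, Theorem 3.2]. Let positive definite matrices $B_j$ be generated by the BFGS formula from pairs $(\pi_j,y_j)$ with $\pi_jy_j>0$. If $H$ is symmetric positive definite and $\sum_j|y_j-H\pi_j|/|\pi_j|<\infty$, then $(B_j-H)\pi_j=o(|\pi_j|)$.

**Theorem 4.7** (The BFGS update). *Let $\bar x$ be a regular solution with central multiplier. Let $H$ be positive definite and the second derivatives Lipschitz continuous near $\bar x$. Suppose that $x_j\to\bar x$, $x_j\ne\bar x$, and the eigenvalues of the $B_j$ lie in a compact subset of $(0,\infty)$. Suppose also that for large $j$ the matrix $B_{j+1}$ is the BFGS update of $B_j$ with*

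$$\pi_j=x_{j+1}-x_j,\qquad y_j=\nabla_xL(x_{j+1},\lambda_j)-\nabla_xL(x_j,\lambda_j).$$

*Then the run is admissible, and (3.2) and (4.2) hold.*

**Proof.** For large $j$, the least norm solution $\tilde d_j$ of (3.3) is $O(|e_j|)$ and is feasible in (1.4). Every feasible $d$ satisfies $\nabla f(x_j)d\ge\nabla\ell(x_j)d+\bar\lambda c_j$, with equality for $\tilde d_j$. Comparing objective values gives

$$\nabla\ell(x_j)d_j+\tfrac12d_jB_jd_j\le O(|e_j|^2).$$

Hence $d_j=O(|e_j|)$. The part of the proof of Lemma 3.3 that precedes the use of (3.1) now gives (3.3), (3.5), (3.6) and $\lambda_j-\bar\lambda=O(|e_j|)$. Relations (3.7)–(3.10) also hold without (3.1).

By (3.6) and the injectivity of $e\mapsto(ZHe,Je)$, we have $e_j=O(|d_j|)$. By (3.5) and (3.7),

$$\Delta_j=d_jB_jd_j+N(c_j)-(\lambda_j-\bar\lambda)c_j\asymp D_j.$$

So (3.10) bounds the steps $s_j$ away from zero. By (1.5) and (3.8), $P(x_j)-f(\bar x)$ then decreases geometrically, and $\sum_j|e_j|<\infty$.

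Finally, $|y_j-H\pi_j|=O(|e_j|\,|\pi_j|)$, and in particular $\pi_jy_j>0$ for large $j$. The quoted result gives (3.2), and Theorem 4.1 applies. ∎

## References

[1] A. Belloni and R.M. Freund, "On the symmetry function of a convex set", *Mathematical Programming* 111 (2008) 57–93.

[2] A.S. Berahas, R. Bollapragada and J. Shi, "Modified line search sequential quadratic methods for equality-constrained optimization with unified global and local convergence guarantees", arXiv:2406.11144 (2024).

[3] P.T. Boggs, J.W. Tolle and P. Wang, "On the local convergence of quasi-Newton methods for constrained optimization", *SIAM Journal on Control and Optimization* 20 (1982) 161–171.

[4] J.F. Bonnans, J.C. Gilbert, C. Lemaréchal and C.A. Sagastizábal, *Numerical optimization: theoretical and practical aspects*, 2nd ed. (Springer, Berlin, 2006).

[5] R.H. Byrd and J. Nocedal, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization", *SIAM Journal on Numerical Analysis* 26 (1989) 727–739.

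[6] R.H. Byrd and J. Nocedal, "An analysis of reduced Hessian methods for constrained optimization", *Mathematical Programming* 49 (1991) 285–323.

[7] R.M. Chamberlain, M.J.D. Powell, C. Lemaréchal and H.C. Pedersen, "The watchdog technique for forcing convergence in algorithms for constrained optimization", *Mathematical Programming Study* 16 (1982) 1–17.

[8] R. Fletcher, "Second order corrections for non-differentiable optimization", in: G.A. Watson, ed., *Numerical analysis*, Lecture Notes in Mathematics 912 (Springer, Berlin, 1982) pp. 85–114.

[9] S.-P. Han, "A globally convergent method for nonlinear programming", *Journal of Optimization Theory and Applications* 22 (1977) 297–309.

[10] S.-P. Han and O.L. Mangasarian, "Exact penalty functions in nonlinear programming", *Mathematical Programming* 17 (1979) 251–269.

[11] D. Kiessling, S. Leyffer and C. Vanaret, "A unified funnel restoration SQP algorithm", arXiv:2409.09208 (2024).

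[12] N. Maratos, "Exact penalty function algorithms for finite dimensional and control optimization problems", Ph.D. thesis, Imperial College, University of London (1978).

[13] D.Q. Mayne and E. Polak, "A superlinearly convergent algorithm for constrained optimization problems", *Mathematical Programming Study* 16 (1982) 45–61.

[14] E.R. Panier and A.L. Tits, "Avoiding the Maratos effect by means of a nonmonotone line search I. General constrained problems", *SIAM Journal on Numerical Analysis* 28 (1991) 1183–1195.

[15] M.J.D. Powell, "The convergence of variable metric methods for nonlinearly constrained optimization calculations", in: O.L. Mangasarian, R.R. Meyer and S.M. Robinson, eds., *Nonlinear programming 3* (Academic Press, New York, 1978) pp. 27–63.

[16] M.J.D. Powell and Y. Yuan, "A recursive quadratic programming algorithm that uses differentiable exact penalty functions", *Mathematical Programming* 35 (1986) 265–278.

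[17] Y. Yuan, "An example of only linear convergence of trust region algorithms for non-smooth optimization", *IMA Journal of Numerical Analysis* 4 (1984) 327–335.
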